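\documentclass[envcountsame,envcountsect,11pt]{llncs}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\EXPTIME}{\textsc{ExpTime}\xspace}
\newcommand{\NEXPTIME}{\textsc{NExpTime}\xspace}
\newcommand{\Dm}[1]{\langle#1\rangle}
\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mA}{\mathfrak{A}}
\newcommand{\mB}{\mathfrak{B}}
\newcommand{\Loop}{\mathrm{loop}}
\newcommand{\Rep}{\mathrm{repeat}}
\newcommand{\id}{\mathit{id}}
\newcommand{\anon}{\mathit{anon}}
\newcommand{\Old}{\mathit{Old}}
\newcommand{\Bad}{\mathit{Bad}}

\title{An \EXPTIME Decision Procedure for Hybrid PDL with Separated Converse, Counting, Loop, Complement and Repeat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Satisfiability of ABoxes in HPDL (Hybrid Propositional Dynamic Logic) is known to be in \EXPTIME. We prove the same bound after adding converse, counting, loop, complement of atomic programs and repeat, provided that the input is \emph{separated}: counted programs occur neither conversed nor in a loop, complements occur neither in a loop nor in a repeat, and complemented programs are counted in unary. Under corresponding restrictions, the procedure also handles fixpoints and guarded Boolean combinations of programs. We further prove that PDL with unrestricted use of complement and repeat is undecidable. This leads to a classification of all 32 extensions of HPDL by the five constructs, with numbers in unary. An extension is \EXPTIME-complete if it contains no two neighbours in the above list, and it is \NEXPTIME-hard or undecidable otherwise.
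\end{abstract}

\section{Introduction}

Propositional dynamic logic (PDL) is the modal logic whose modalities are indexed by regular expressions. Its satisfiability problem is \EXPTIME-complete~\cite{FL79,Pratt80}. Hybrid PDL (HPDL) adds nominals, which are names for states. They allow one to assert facts about particular objects, and a finite set of such facts is called an ABox.

Several decision procedures for HPDL are available. Kaminski, Schneider and Smolka~\cite{KSS11} adapted Pratt's elimination method, and Kaminski and Smolka~\cite{KS14} gave a goal-directed procedure that runs in \NEXPTIME. Nguyen~\cite{Nguyen17} obtained a tableau procedure that decides satisfiability of HPDL ABoxes in \EXPTIME, and named converse and graded modalities (counting) as possible extensions. Either extension alone is known to stay in \EXPTIME. This remains true with arbitrary fixpoints, by the results of Sattler and Vardi~\cite{SV01} and Bonatti et al.~\cite{BLMV08}. It also remains true with guarded Boolean combinations of programs, as in the description logics $\mathcal{ZOI}$ and $\mathcal{ZOQ}$~\cite{CEO09}. Nominals, converse and counting together are \NEXPTIME-hard~\cite{Tobies00}.

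Two classical constructs are missing from all of these logics. The formula $\Loop(\alpha)$ says that the program $\alpha$ can return to the current state. The complement $\ovl{\sigma}$ of an atomic program relates the states that $\sigma$ does not relate; with it one can say that every $p$-state has a $\sigma$-edge to every $q$-state. Both constructs destroy the forest-like models on which the automata-based results above rely. In the absence of nominals, \EXPTIME bounds are known for PDL with loop and converse~\cite{Danecki84,GLL09} and for PDL with complement~\cite{LW05}. Our fifth construct is Streett's $\Rep(\alpha)$~\cite{Streett82}, which says that $\alpha$ can be iterated forever. It is the basic fixpoint property beyond PDL.

In this article, we give a single \EXPTIME procedure for HPDL with
\begin{equation}\label{eq:list}
\text{converse},\quad \text{counting},\quad \text{loop},\quad \text{complement},\quad \text{repeat}.
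\end{equation}
All five may be used in one ABox, as long as it is \emph{separated} (Definition~\ref{def:sep}). This condition restricts what may be done with each individual atomic program. For example, $\sigma$ may occur in loops and repeats while $\ovl{\sigma}$ occurs in arbitrary modalities. The procedure works with parity automata, so it also covers fixpoints. In particular, our bound implies the \EXPTIME bounds for the two hybrid $\mu$-calculi of~\cite{SV01,BLMV08}, for $\mathcal{ZOI}$ and $\mathcal{ZOQ}$, for PDL with loop and converse, and for PDL with complement.

Without restrictions on individual programs, and with numbers in unary, we obtain a complete picture. An extension of HPDL by some of the constructs~(\ref{eq:list}) is in \EXPTIME if it contains no two neighbours in that list. Otherwise it is \NEXPTIME-hard or undecidable. The maximal sets without neighbours are
\begin{center}
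\{converse, loop, repeat\},\quad \{converse, complement\},\\
\{counting, complement\},\quad \{counting, repeat\}.
\end{center}
The upper bound for the last set follows from~\cite{BLMV08}. To the best of our knowledge, the other three are new, and so is the undecidability of complement with repeat.

The main step is a polynomial translation that eliminates complement. Lutz and Sattler~\cite{LS02} and Lutz and Walther~\cite{LW05} handle complement by a global compatibility condition on pairs of types. That is not enough here, because the edges forced by $\ovl{\sigma}$ may close loops, create infinite paths and be counted. We describe these edges by a program, and we show that the exceptions which counting requires can be confined to polynomially many named states. The other steps adapt known tools: spy points~\cite{BS95}, signatures for fixpoints~\cite{SE89}, tree codes read by two-way automata~\cite{Vardi98,GW99}, and the splitting of runs along a tree decomposition~\cite{GLL09}. Unlike the procedure of~\cite{Nguyen17}, ours is not a tableau calculus, and it does not speed up reasoning in plain HPDL.

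Section~\ref{sec:prel} introduces the logic and the automata. Section~\ref{sec:proc} describes the procedure and states the results, and Section~\ref{sec:ex} works through an example. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Hybrid PDL and Its Extensions}

We write $\sigma,\tau$ for atomic programs, $p$ for propositions and $a,b$ for nominals. A \emph{Kripke model} $\mM$ has a nonempty set $\Delta$ of states. It interprets these symbols by binary relations on $\Delta$, subsets of $\Delta$ and elements of $\Delta$, respectively. Distinct nominals may denote the same state. A state is \emph{named} if a nominal of the input denotes it. When $\mM$ is clear, we identify an expression with its interpretation.

Let $\sigma^-$ denote the converse of $\sigma$ and $\id$ the identity relation. A \emph{link} is a Boolean combination of atoms of the forms $\sigma$, $\sigma^-$ and $\id$ that mentions some atomic program and is \emph{guarded}, that is, false when all of its atoms are false. Examples are $\sigma$, $\sigma\setminus\tau^-$ and $\sigma\cap\id$. A \emph{complement} is $\ovl{\sigma}$, interpreted by $\Delta^2\setminus\sigma$, or its converse $\ovl{\sigma}^{\,-}$. Links and complements are the \emph{basic programs}, denoted by~$\rho$. Formulas and programs are given by
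\[
\begin{array}{rcl}
\varphi &::=& \top \mid p \mid a \mid \lnot\varphi \mid \varphi\land\varphi \mid \Dm{\alpha}\varphi \mid \Dm{n,\rho}\varphi \mid \Loop(\alpha) \mid \Rep(\alpha),\\[0.5ex]
\alpha &::=& \rho \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* \mid \varphi?,
\end{array}
\]
where $n\geq 0$. The constructs of HPDL have their usual meaning. At a state $x$:
\begin{itemize}
\item $\Dm{n,\rho}\varphi$ holds if more than $n$ $\rho$-successors of $x$ satisfy $\varphi$;
\item $\Loop(\alpha)$ holds if $(x,x)\in\alpha$;
\item $\Rep(\alpha)$ holds if there are states $x=x_0,x_1,\ldots$ with $(x_i,x_{i+1})\in\alpha$ for all~$i$.
\end{itemize}
We use $\bot$, $\lor$, $\to$ and $[\alpha]$ as the usual abbreviations, and we identify $\Dm{\rho}$ with $\Dm{0,\rho}$. The formula $[n,\rho]\varphi=\lnot\Dm{n,\rho}\lnot\varphi$ says that all but at most $n$ $\rho$-successors satisfy~$\varphi$. An \emph{ABox} is a finite set of assertions $a\!:\!\varphi$ and $\sigma(a,b)$. It is \emph{satisfiable} if some Kripke model makes all of them true.

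The \emph{steps} of a program are the basic programs that occur in it outside tests. The \emph{blocks} of an input are the classes of the least equivalence on atomic programs that relates any two occurring in a common link. Each basic program thus belongs to one block. If the only links have the forms $\sigma$ and $\sigma^-$, all blocks are singletons. A block is \emph{counted} if one of its basic programs $\rho$ occurs in $\Dm{n,\rho}$ or $[n,\rho]$ with $n>0$. An atomic program $\sigma$ is \emph{complemented} if $\ovl{\sigma}$ or $\ovl{\sigma}^{\,-}$ occurs.

\begin{definition}\label{def:sep}\em
An ABox is \emph{separated} if the following conditions hold.
\begin{description}
\item[(S1)] The basic programs of a counted block do not use converse, and they are not steps of $\alpha$ in any subformula $\Loop(\alpha)$.
\item[(S2)] If $\sigma$ is complemented, then no link other than $\sigma$ and $\sigma^-$ mentions it, and the numbers in the modalities of its block are written in unary.
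\item[(S3)] No complement is a step of $\alpha$ in a subformula $\Loop(\alpha)$ or $\Rep(\alpha)$.
\end{description}
All other numbers may be written in binary.
\end{definition}

For a fresh $\tau$, the program $U=\tau\cup\ovl{\tau}$ is the universal relation, so separated ABoxes can express global assumptions. Another way to define the universal relation is by a spy point~\cite{BS95}: if $o$ is a nominal, $s$ is an atomic program and $\Dm{s}o$ holds everywhere, then $s;s^-$ is universal.

For a set $F$ of constructs from~(\ref{eq:list}), let HPDL$(F)$ be the language that has no Boolean links and uses only those of the five constructs that belong to~$F$. Here \emph{counting} means the use of numbers $n>0$. No separation is required in HPDL$(F)$.

\subsection{Automata}\label{sec:aut}

A \emph{transition formula} over a finite set $Q$ is built with $\land$, $\lor$, $\Dm{n,\rho}$ and $[n,\rho]$ from
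\begin{itemize}
\item the \emph{literals} $\top$, $\bot$, $p$, $\lnot p$, $a$, $\lnot a$,
\item the elements of $Q$, and
\item formulas $\Loop(\alpha)$ and $\lnot\Loop(\alpha)$ whose tests are Boolean combinations of literals.
\end{itemize}
An \emph{automaton} is a tuple $\mA=(Q,I,\delta,\Omega)$. Here $I\subseteq Q$ is the set of initial states, $\delta(q)$ is a transition formula over $Q$, and $\Omega(q)\in\{0,\ldots,|Q|+2\}$ is the \emph{priority} of~$q$. The \emph{graph} of $\mA$ has an edge from $q$ to every state occurring in~$\delta(q)$.

On a Kripke model, Eve and Adam play a game whose \emph{positions} are the pairs $(x,q)\in\Delta\times Q$. At $(x,q)$, Eve picks a set $Z$ of positions whose second components occur in $\delta(q)$. It must make $\delta(q)$ true at $x$ when each $q'$ is read as $\{y\mid (y,q')\in Z\}$. Adam then picks the next position from~$Z$. A player who cannot move loses. Eve wins an infinite play if the greatest priority seen infinitely often is even. The Kripke model is a \emph{model of} $\mA$ if Eve wins from all positions in $\Delta\times I$. To \emph{add the requirement} $\varphi$ is to add a new initial state of priority~0 with transition formula~$\varphi$.

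An automaton is \emph{separated} if it satisfies (S1), (S2) and
\begin{description}
\item[(S3$'$)] No complement is a step of a loop. If $\delta(q)$ contains a box $[n,\rho]$ where $\rho$ is a complement, then the greatest priority on every closed walk through $q$ in the graph of $\mA$ is even.
\end{description}

An automaton is \emph{simple} if each $\delta(q)$ is a literal or has one of the forms
\[ q'\land q'',\quad q'\lor q'',\quad \Dm{n,\rho}q',\quad [n,\rho]q',\quad \Loop(\alpha),\quad \lnot\Loop(\alpha). \]
Any automaton can be made simple by introducing states of priority~0 for the subformulas of its transition formulas, reading a lone $q'$ as $q'\land q'$. This does not change the models. It also preserves separation, since a closed walk through a state introduced for $\delta(q)$ passes through~$q$.

\begin{lemma}\label{lem:trans}
A separated ABox $\Gamma$ can be translated in polynomial time into a separated automaton that has a model iff $\Gamma$ is satisfiable.
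\end{lemma}

\begin{proof}
Take a fresh proposition $p_\psi$ for each subformula $\psi$ of~$\Gamma$. Replace the immediate subformulas and the outermost tests of $\psi$ by their propositions. The result is a transition formula $\psi^+$, unless $\psi$ is $\Dm{\alpha}\chi$ or $\Rep(\alpha)$.

In those two cases, take a finite word automaton for $\alpha$ over steps and tests, and let $\psi^+$ be its initial state. Give each of its states $q$ priority~1. Let $\delta(q)$ be the disjunction of $\Dm{\rho}q'$ over the transitions $(q,\rho,q')$ and of $p_\theta\land q'$ over the transitions $(q,\theta?,q')$. Final states get one more disjunct. For $\Dm{\alpha}\chi$ it is $p_\chi$. For $\Rep(\alpha)$ it is a new state of priority~2 with transition formula~$\psi^+$.

Let $\psi^-$ be the dual of $\psi^+$. It uses copies of the states, with dual transition formulas and priorities raised by one. Add the requirements $\lnot p_\psi\lor\psi^+$ and $p_\psi\lor\psi^-$. By induction on $\psi$, they hold exactly when every $p_\psi$ has the same extension as~$\psi$. Finally, add $\lnot a\lor p_\varphi$ for each assertion $a\!:\!\varphi$, and $\lnot a\lor\Dm{\sigma}b$ for each assertion $\sigma(a,b)$.

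Conditions (S1) and (S2) and the first part of (S3$'$) are inherited. By (S3), a box over a complement occurs only in a requirement, which lies on no closed walk, or in a dual state for some $\Dm{\alpha}\chi$, whose closed walks see only priority~2.\qed
\end{proof}

The standard translation of the $\mu$-calculus into parity automata turns the sentences of the hybrid $\mu$-calculi of~\cite{SV01,BLMV08} into separated automata, with a spy point for the universal program.

We shall need signatures, which we call \emph{measures}. Let $\Lambda$ consist of the tuples of ordinals indexed by the odd priorities, ordered lexicographically with the greatest priority first. Let $\infty$ be above all of them. For $v\in\Lambda$, let $v|d$ be the prefix formed by the components with index at least~$d$. Given a map $\lambda$ from positions to $\Lambda\cup\{\infty\}$, call $(y,q')$ \emph{good for} $(x,q)$ if both have values in $\Lambda$ and
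\[ \lambda(y,q')|\Omega(q)\;\leq\;\lambda(x,q)|\Omega(q), \quad\text{strictly if $\Omega(q)$ is odd.} \]
The map $\lambda$ is a \emph{measure} if two conditions hold. First, $\lambda\neq\infty$ on $\Delta\times I$. Second, whenever $\lambda(x,q)\neq\infty$, the formula $\delta(q)$ is true at $x$ with each $q'$ read as $\{y\mid (y,q')\text{ is good for }(x,q)\}$. The signature theorem for parity games gives the following.

\begin{lemma}[\cite{SE89,EJ91,Wal02}]\label{lem:measure}
A Kripke model is a model of $\mA$ iff it has a measure for~$\mA$.
\end{lemma}

\section{A Decision Procedure}\label{sec:proc}

Throughout this section, $\mA$ is a simple separated automaton. We first turn it into an automaton $\mB$ without complements. We then define the trees that serve as certificates for~$\mB$.

\subsection{Eliminating Complement}\label{sec:elim}

By (S2), a complemented program $\sigma$ forms a block by itself. We call $\sigma$ \emph{counted} if this block is counted in~$\mA$.

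\paragraph{Step 1: isolating the boxes over complements.}
For each state $q$ with $\delta(q)=[m,\rho]q'$, where $\rho$ is $\ovl{\sigma}$ or $\ovl{\sigma}^{\,-}$, take fresh propositions $u$ and~$w$. Redefine $\delta(q)$ as $u$, add the requirement $\lnot w\lor q'$, and record the formula
\[ u\to[m,\rho]\,w \]
as a \emph{window} of~$\sigma$. Let $\mA_1$ be the resulting automaton. We shall look for models of $\mA_1$ in which all windows hold at all states.

\paragraph{Step 2: describing the forced edges.}
Take a fresh atomic program $s$ and a fresh nominal $o$, and a fresh atomic program $\sigma'$ for each complemented~$\sigma$. Moreover, take $m+n$ fresh nominals for each triple that consists of a counted complemented program $\sigma$, a window $u\to[m,\ovl{\sigma}]w$, and a state $q$ with $\delta(q)=[n,\sigma]q'$. Let $\anon$ be the conjunction of $\lnot a$ over all nominals, old and new.

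Each window of $\sigma$ determines a pair of formulas, called a \emph{rectangle} of~$\sigma$:
\[
(A,B)=\begin{cases}
(u,\ \lnot w) & \text{for } u\to[\ovl{\sigma}]w,\ \text{if $\sigma$ is not counted},\\
(\lnot w,\ u) & \text{for } u\to[\ovl{\sigma}^{\,-}]w,\ \text{if $\sigma$ is not counted},\\
(u,\ \lnot w\land\anon) & \text{for } u\to[m,\ovl{\sigma}]w,\ \text{if $\sigma$ is counted}.
\end{cases}
\]
By (S1), there are no other cases. In a Kripke model, let $F_\sigma$ be the union of the sets $A\times B$ over the rectangles of~$\sigma$. The intention is that $\sigma$ holds explicit edges and $\sigma'$ holds explicit non-edges, while the original program is recovered as $(\sigma\cup F_\sigma)\setminus\sigma'$.

Add the requirement $\Dm{s}o$ to $\mA_1$, and do the following for each complemented~$\sigma$.
\begin{enumerate}
\item In diamonds, replace $\ovl{\sigma}$ by $\sigma'$ and $\ovl{\sigma}^{\,-}$ by $(\sigma')^-$.
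\item Replace each transition formula $[n,\sigma]q'$ by
\begin{equation}\label{eq:box}
[n,\sigma]q'\;\land\;\bigwedge_{(A,B)}\big(\lnot A\lor[s][s^-](\lnot B\lor q')\big),
\end{equation}
where $(A,B)$ ranges over the rectangles of $\sigma$ and negations are pushed inwards. Treat $[\sigma^-]q'$ in the same way, with $A$ and $B$ exchanged.
\item In loops, replace the step $\sigma$ by $\sigma\cup\bigcup_{(A,B)}(A?;s;s^-;B?)$. Treat $\sigma^-$ in the same way, with $A$ and $B$ exchanged.
\item Add the requirement $[\sigma\cap\sigma']\bot$. Add each window of $\sigma$ as a requirement, with $\sigma'$ in place of~$\ovl{\sigma}$.
\item If $\sigma$ is counted, add the requirement $\Dm{\sigma}a\lor\Dm{\sigma'}a$ for every nominal~$a$.
\end{enumerate}
Let $\mA_2$ be the result, and let $\mB$ be obtained by making $\mA_2$ simple.

\subsection{The Data Structure}

In this subsection, $Q$, $I$, $\delta$ and $\Omega$ refer to $\mB$, and $k$ is the number of its nominals.

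\begin{definition}\em
An \emph{annotation} of a Kripke model consists of
\begin{itemize}
\item a set $W_q\subseteq\Delta$ for each $q\in Q$,
\item a set $C_q\subseteq\Delta$ for each $q$ with $\delta(q)=q'\lor q''$, and
\item a relation $E_q\subseteq\rho$ for each $q$ with $\delta(q)=\Dm{n,\rho}q'$ or $\delta(q)=[n,\rho]q'$.
\end{itemize}
The \emph{moves} from a position $(x,q)$ with $x\in W_q$ lead to the following positions:
\begin{itemize}
\item for $q'\land q''$, to $(x,q')$ and $(x,q'')$;
\item for $q'\lor q''$, to $(x,q')$ if $x\in C_q$, and to $(x,q'')$ otherwise;
\item for $\Dm{n,\rho}q'$, to all $(y,q')$ with $(x,y)\in E_q$;
\item for $[n,\rho]q'$, to all $(y,q')$ with $(x,y)\in\rho\setminus E_q$.
\end{itemize}
The annotation is \emph{accepting} if:
\begin{description}
\item[(A1)] $W_q=\Delta$ for $q\in I$; if $\delta(q)$ is a literal, it holds throughout $W_q$; and every move leads to a position $(y,q')$ with $y\in W_{q'}$.
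\item[(A2)] Each $x\in W_q$ has exactly $n+1$ $E_q$-successors if $\delta(q)=\Dm{n,\rho}q'$, and at most $n$ if $\delta(q)=[n,\rho]q'$. States outside $W_q$ have none.
\item[(A3)] If $\delta(q)$ is $\Loop(\alpha)$ or $\lnot\Loop(\alpha)$, it holds throughout $W_q$.
\item[(A4)] In every infinite sequence of moves, the greatest priority seen infinitely often is even.
\end{description}
\end{definition}

\begin{definition}\em
A \emph{code} labels each node of the full infinite binary tree with an annotated Kripke model whose states are numbers from $\{1,\ldots,2k+6\}$. The labels of adjacent nodes must interpret each nominal by the same number, and they must induce the same annotated structure on the numbers they share.

A code \emph{represents} the following annotated model. Two occurrences of a number denote the same state iff that number occurs at every node on the path between them. The sets and relations are the unions of those in the labels. A \emph{certificate} for $\mB$ is a code that represents a model with an accepting annotation.
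\end{definition}

The nodes that contain two given states form a connected subtree. Hence each label is exactly the substructure that the represented model induces on its states. Since links are guarded, any two states related by a link occur together in some label.

\subsection{Checking Satisfiability}

Given a separated ABox, the procedure computes a simple separated automaton $\mA$ by Lemma~\ref{lem:trans}, and then the automaton~$\mB$. It answers ``satisfiable'' iff $\mB$ has a certificate. That question is decided by an emptiness test for a tree automaton, described in Section~\ref{sec:complexity}. The next theorem combines Corollaries~\ref{cor:sound} and~\ref{cor:complete}.

\begin{theorem}[Soundness and Completeness]\label{thm:correct}
A simple separated automaton $\mA$ has a model if and only if the automaton $\mB$ constructed from it has a certificate.
\end{theorem}

Together with Lemmas~\ref{lem:trans}, \ref{lem:size} and~\ref{lem:tree} and the lower bound of~\cite{FL79}, this gives our main result.

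\begin{theorem}\label{thm:main}
Satisfiability of separated ABoxes is \EXPTIME-complete. So is the problem whether a separated automaton has a model.
\end{theorem}

Suppose that $F$ contains no two neighbours in~(\ref{eq:list}). Then counting excludes converse and loop, and complement excludes loop and repeat. So every ABox of HPDL$(F)$ with unary numbers is separated. This proves the first item of the next theorem. The other items are proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:class}
Let $F$ be a set of constructs from~(\ref{eq:list}). With numbers in unary, satisfiability of ABoxes in HPDL$(F)$ is
\begin{enumerate}
\item \EXPTIME-complete if $F$ contains no two neighbours in~(\ref{eq:list});
\item \NEXPTIME-hard if $F$ contains converse and counting;
\item undecidable if $F$ contains counting and loop, or loop and complement, or complement and repeat.
\end{enumerate}
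With numbers in binary, it is \NEXPTIME-hard if $F$ contains counting and complement.
\end{theorem}

\section{An Illustrative Example}\label{sec:ex}

For $j\in\{2,3\}$, consider the separated ABox
\[
\Gamma_j=\big\{\,a\!:\!\lnot p\land\Dm{j-1,\tau}p,\;\;\; a\!:\![U]\big(\lnot\Rep(\sigma)\land(p\to[2,\ovl{\sigma}]\lnot p)\big)\big\},
\]
where $U$ is built from a third atomic program. It requires at least $j$ states with~$p$. Each of them must have $\sigma$-edges to all but two of them, and there may be no infinite $\sigma$-path.

To keep the example short, we start from a hand-simplified result of Step~1. It has the requirement $\lnot a\lor(\lnot p\land\Dm{j-1,\tau}p)$, an initial state $q$ of priority~1 with $\delta(q)=[\sigma]q$, and the window $p\to[2,\ovl{\sigma}]\lnot p$.

The program $\sigma$ is counted, so Step~2 introduces $2+0$ nominals $b_1,b_2$ besides~$o$. The only rectangle is $(p,\,p\land\anon)$, and $\delta(q)$ becomes
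\[ [\sigma]q\;\land\;\big(\lnot p\lor[s][s^-](\lnot p\lor\lnot\anon\lor q)\big). \]
If an unnamed state $x$ satisfies $p$, Adam can stay at $(x,q)$ forever and wins. So all $p$-states of a model of $\mA_2$ are named.

For $j=2$, take three states $a,b_1,b_2$ with $o=a$. Let $p$ hold at $b_1$ and $b_2$, let $\sigma$ be empty, and let $\tau$, $s$ and $\sigma'$ contain all pairs. This is a model of $\mA_2$, so $\Gamma_2$ is satisfiable. Without the nominals $b_1$ and $b_2$, only $o$ could name a $p$-state, and $\Gamma_2$ would be rejected wrongly.

For $j=3$, item~5 of Step~2 gives every $p$-state a $\sigma$-edge or a $\sigma'$-edge to every $p$-state. By item~4, at most two of these are $\sigma'$-edges. Thus every $p$-state has a $\sigma$-successor with $p$, and Adam wins by following such successors. So $\Gamma_3$ is unsatisfiable.

\section{Proofs}\label{sec:proofs}

In the first three subsections, $\mA$, $\mA_1$, $\mA_2$ and $\mB$ are as in Section~\ref{sec:elim}.

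\subsection{Complexity Analysis}\label{sec:complexity}

\begin{lemma}\label{lem:size}
The automaton $\mB$ is computable from $\mA$ in polynomial time. It contains no complement and satisfies (S1).
\end{lemma}

\begin{proof}
The numbers $m$ and $n$ in Step~2 are unary by (S2), so there are polynomially many fresh nominals. All replacements are then of polynomial size. Step~1 removes complements from boxes, Step~2 removes them from diamonds, and loops contain none by (S3$'$). The block $\{s\}$ is not counted. A block $\{\sigma,\sigma'\}$ is counted only if $\sigma$ was, and in that case neither program occurs conversed or in a loop. The other blocks are unchanged.\qed
\end{proof}

We use Vardi's theorem~\cite{Vardi98} in the following form (see also~\cite{GLL09}). Consider a two-way alternating parity automaton on labelled full binary trees, with at most $m$ states and $m$ priorities and a transition table of size~$T$. Its emptiness is decidable in time $2^{m^{O(1)}}\cdot T^{O(1)}$. Such an automaton may move to the parent, move to a child or stay in place.

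\begin{lemma}\label{lem:tree}
Whether $\mB$ has a certificate is decidable in exponential time.
\end{lemma}

\begin{proof}
We build a two-way tree automaton with polynomially many states, over labels with polynomially many bits. It reads codes in which each node $t$ also carries:
\begin{itemize}
\item the set $\Old(t)$ of numbers shared with the parent, which is empty at the root;
\item a binary counter $c(t,i,q)\leq n+1$ for each number $i$ at $t$ and each $q$ such that $\delta(q)$ is a diamond or a box with number~$n$;
\item a copy of the labels, the sets $\Old$ and the counters of both children.
\end{itemize}
A state of priority~0 visits all nodes and starts the checks below. The copies are verified bit by bit, with two states for each bit position. After that, the transition function can test any polynomial-time condition on a node and its children. This takes care of the definition of a code and of the sets $\Old(t)$. It also takes care of (A1), since every move is visible in some label.

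\smallskip\noindent\emph{Condition (A2).}
We test the equations
\[
c(t,i,q)=\big|\{j\mid (i,j)\in E_q\text{ at }t,\ \{i,j\}\not\subseteq\Old(t)\}\big|+\sum_{t'}c(t',i,q),
\]
where $t'$ ranges over the children of $t$ that contain~$i$. The first term counts each pair once, at the topmost node that contains it. Wherever $c(t,i,q)>0$, we start a state of priority~1 that descends into all children in which $i$ has a positive counter for~$q$. By K\"onig's lemma, it accepts iff it visits finitely many nodes.

Under these conditions, $c(t,i,q)$ is the number of $E_q$-pairs that leave the state denoted by $i$ and are counted at $t$ or below. Conversely, if (A2) holds, these numbers pass the tests. It remains to compare $c(t,i,q)$ with the value required by (A2) whenever $i\notin\Old(t)$.

\smallskip\noindent\emph{Condition (A3).}
For each $\alpha$ occurring in a loop, fix a word automaton over steps and tests with one initial state $r_0$ and one final state~$r_1$. Its runs in a Kripke model are sequences of pairs $(x,r)$. Following~\cite{GLL09}, we use a state $(i,r,j,r')$ of priority~1 to check that there is a run from $(i,r)$ to $(j,r')$, where $i$ and $j$ are numbers at the current node~$t$. It chooses one of the following actions:
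\begin{itemize}
\item accept, if the label shows such a run of length at most one;
\item pick a number $l$ at $t$ and a state $r''$, and check both $(i,r,l,r'')$ and $(l,r'',j,r')$;
\item move to a neighbour that contains both $i$ and $j$.
\end{itemize}
An accepting computation is finite, so it yields a run.

For the converse, we use induction on the length of a run. Runs of length at most one are visible at~$t$. If an inner state of a longer run occurs at $t$, we split the run there. Otherwise all inner states occur in a single component of the tree with $t$ removed, because consecutive states of a run share a node. The two end states occur at $t$, and each shares a node with an inner state. So both occur at the neighbour of $t$ in that component, and we move there. This decreases the distance to the nearest node containing an inner state, so we can eventually split.

For each $i\in W_q$ with $\delta(q)=\Loop(\alpha)$ we start $(i,r_0,i,r_1)$. For $\lnot\Loop(\alpha)$ we start the corresponding state of the dual automaton.

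\smallskip\noindent\emph{Condition (A4).}
For each $i\in W_q$ we start a state $(i,q)$ of priority $\Omega(q)$. It passes at once to a state $(i,q)^\circ$ of priority~0. This state branches universally to $(j,q')$ for every move from $(i,q)$ to $(j,q')$ in the label, and to $(i,q)^\circ$ at every neighbour that contains~$i$. A branch that eventually uses only states $(i,q)^\circ$ is accepting. The other infinite branches trace exactly the infinite sequences of moves, with the same greatest recurring priority.

\smallskip
Thus the tree automaton accepts some tree iff $\mB$ has a certificate. Its transition table is computable in exponential time, and Vardi's theorem applies.\qed
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:s1}
If $\mA$ has a model, then $\mA_1$ has a model in which all windows hold everywhere.
\end{lemma}

\begin{proof}
Take a model of~$\mA$. For a state $q$ with $\delta(q)=[m,\rho]q'$ treated in Step~1, let $u$ and $w$ be the sets of those $x$ such that Eve wins from $(x,q)$ and from $(x,q')$, respectively. A winning move of Eve contains only winning positions, so the window holds. A winning strategy for $\mA$ becomes one for $\mA_1$ if Eve picks the empty set on reaching such a state~$q$. She may do so because $u$ holds there. For the same reason she wins the requirement $\lnot w\lor q'$ everywhere.\qed
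\end{proof}

The next lemma explains the fresh nominals. Different states may use different exceptions to a graded box, but a measure arranges the necessary exceptions in a chain.

\begin{lemma}\label{lem:s2}
If $\mA_1$ has a model in which all windows hold everywhere, then $\mA_2$ has a model.
\end{lemma}

\begin{proof}
Take such a model and a measure $\lambda$ for~$\mA_1$. Let $o$ be any state, let $s=\Delta\times\{o\}$, and let $\sigma'=\Delta^2\setminus\sigma$ for each complemented~$\sigma$. The requirements added in Step~2 contain no automaton states, and they hold however the other fresh nominals are interpreted. The diamonds keep their meaning. We show that these nominals can be chosen so that $\lambda$ remains a measure, with arbitrary values in $\Lambda$ on the new requirements.

If $\sigma$ is not counted, its windows say that $F_\sigma\subseteq\sigma$. So the loops keep their meaning. Since $n=0$ in this case, the new conjuncts of~(\ref{eq:box}) follow from the old one, and likewise for~$\sigma^-$.

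Let $\sigma$ be counted. Then it occurs neither conversed nor in a loop, so only~(\ref{eq:box}) is at issue. Fix a window $u\to[m,\ovl{\sigma}]w$ and a state $q$ with $\delta(q)=[n,\sigma]q'$. For each $x\in u$ with $\lambda(x,q)\neq\infty$, put
\[ \Bad(x)=\{y\in\Delta\setminus w\mid (y,q')\text{ is not good for }(x,q)\}. \]
By the window, at most $m$ members of $\Bad(x)$ are not $\sigma$-successors of~$x$. Since $\lambda$ is a measure, at most $n$ of them are $\sigma$-successors. Hence $|\Bad(x)|\leq m+n$.

If $y\in\Bad(x)$, $y'\notin w$ and $\lambda(y,q')\leq\lambda(y',q')$, then $y'\in\Bad(x)$. So all the sets $\Bad(x)$ are upward closed in one total preorder on $\Delta\setminus w$. They therefore form a chain under inclusion, and their union has at most $m+n$ elements. Name these elements by the $m+n$ nominals reserved for this window and this state, and interpret any remaining ones arbitrarily. Now $(y,q')$ is good for $(x,q)$ whenever $x\in u$, $\lambda(x,q)\neq\infty$ and $y$ satisfies $\lnot w\land\anon$. This is what the new conjunct of~(\ref{eq:box}) demands.\qed
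\end{proof}

Recall that a \emph{tree decomposition} of a Kripke model is a tree whose nodes carry sets of states, called \emph{bags}. The bags containing a given state must form a nonempty connected subtree, and the two ends of every edge must share a bag.

\begin{lemma}\label{lem:unravel}
If $\mB$ has a model, then it has one with a countable tree decomposition in which every bag contains all named states and at most three others.
\end{lemma}

\begin{proof}
Let $\mM$ be a model with a measure $\lambda$, and let $N$ be its set of named states. It is nonempty because of~$o$. We build a set $\Delta'\supseteq N$, a map $h:\Delta'\to\Delta$ that is the identity on $N$, and a relation $L_B$ on $\Delta'$ for each block~$B$. We keep $L_B$ reflexive, and also symmetric unless $B$ is counted. Start with $\Delta'=N$ and process every element once, in order of creation. To process $x'$ with $h(x')=x$, do the following.
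\begin{enumerate}
\item For each block $B$, choose a finite set $Y\subseteq\Delta$ with this property: whenever $\lambda(x,q)\neq\infty$ and $\delta(q)=\Dm{n,\rho}q'$ with $\rho$ in $B$, the set $Y$ contains $n+1$ $\rho$-successors $y$ of $x$ such that $(y,q')$ is good for $(x,q)$. Give each $y\in Y$ a copy~$y'$. It is $x'$ if $y=x$, it is $y$ if $y\in N$, and otherwise it is a new element with $h(y')=y$. Put $(x',y')$ into~$L_B$.
\item For each $q$ with $\lambda(x,q)\neq\infty$ and $\delta(q)=\Loop(\alpha)$, choose a run of $\alpha$ through states $x=x_0,\ldots,x_l=x$. Give each $x_i$ a copy~$x'_i$. It is $x'$ if $x_i=x$, it is $x_i$ if $x_i\in N$, it is $x'_{i-1}$ if $x_i=x_{i-1}$, and otherwise it is a new element with $h(x'_i)=x_i$. Whenever the run passes from $x_{i-1}$ to $x_i$ by a step of a block $B$, put $(x'_{i-1},x'_i)$ into~$L_B$.
\end{enumerate}
Define $\mM'$ on $\Delta'$ as follows. The nominals keep their denotations. A proposition holds at $x'$ iff it holds at $h(x')$. An atomic program $\sigma$ of a block $B$ holds of $(x',y')$ iff $(x',y')\in L_B$ and $(h(x'),h(y'))\in\sigma^\mM$. No new element is mapped into $N$, so $h$ preserves all literals.

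For $(x',y')\in L_B$, we have $x'=y'$ iff $h(x')=h(y')$. By (S1), converse occurs only in blocks with a symmetric~$L_B$. As links are guarded, every link $\rho$ of a block $B$ satisfies
\begin{equation}\label{eq:link}
(x',y')\in\rho^{\mM'}\quad\text{iff}\quad (x',y')\in L_B\ \text{ and }\ (h(x'),h(y'))\in\rho^{\mM}.
\end{equation}
If $B$ is counted, then by (S1) item~2 adds nothing to~$L_B$. The $L_B$-successors of $x'$ are then $x'$ and the copies of a single set $Y$, so $h$ is injective on them.

We check that $\lambda'(x',q)=\lambda(h(x'),q)$ is a measure on~$\mM'$. Literals, conjunctions and disjunctions are immediate. Diamonds and positive loops hold by the construction and~(\ref{eq:link}). For a box $[n,\rho]q'$, the map $h$ sends the successors that are not good to successors that are not good. This suffices if $n=0$, and otherwise $h$ is injective on the successors. Finally, $h$ maps a closed run of $\alpha$ to a closed run, so $\lnot\Loop(\alpha)$ is preserved.

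For the tree decomposition, start with the root bag $N$. When processing $x'$, attach the following below the first bag that contains $x'$: a bag $N\cup\{x',y'\}$ for each copy in item~1, and a path of bags $N\cup\{x',x'_{i-1},x'_i\}$, $1\leq i\leq l$, for each run in item~2.\qed
\end{proof}

\begin{corollary}[Soundness]\label{cor:sound}
If $\mA$ has a model, then $\mB$ has a certificate.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:s1}--\ref{lem:unravel}, $\mB$ has a model with a measure $\lambda$ and a tree decomposition as in Lemma~\ref{lem:unravel}. Let $W_q=\{x\mid\lambda(x,q)\neq\infty\}$. Choose $C_q$ and $E_q$ so that (A2) holds and every move leads to a good position. For a box, this means that $E_q$ collects the successors that are not good. Then (A1) and (A3) hold. If the greatest recurring priority $d$ in a sequence of moves were odd, $\lambda|d$ would eventually never increase and would decrease infinitely often. So (A4) holds too.

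By repeating bags, we may assume that the decomposition is the full binary tree. Number the states in the bags from the root down. A state shared with the parent keeps its number, and the others get numbers not used at the parent. Bags have at most $k+3$ states, so $2k+6$ numbers suffice. The induced annotated substructures form a certificate.\qed
\end{proof}

\subsection{Completeness}

\begin{lemma}\label{lem:c2}
If $\mA_2$ has a model, then $\mA_1$ has a model in which all windows hold everywhere.
\end{lemma}

\begin{proof}
Let $\mM_2$ be a model of $\mA_2$ with a measure~$\lambda$. Below, $\sigma$, $\sigma'$ and $F_\sigma$ are evaluated in~$\mM_2$. Obtain $\mM_1$ by reinterpreting each complemented $\sigma$ as
\[ R_\sigma=(\sigma\cup F_\sigma)\setminus\sigma'. \]
Since $\sigma\cap\sigma'=\emptyset$, we have $\sigma\subseteq R_\sigma\subseteq\sigma\cup F_\sigma$ and $R_\sigma\cap\sigma'=\emptyset$.

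Consider a window $u\to[m,\ovl{\sigma}]w$, and let $x\in u$, $y\notin w$ and $(x,y)\notin R_\sigma$. We claim that $(x,y)\in\sigma'$. If $(x,y)\in F_\sigma$, this follows from the definition of~$R_\sigma$. If not, then $\sigma$ is counted and $y$ is named. Item~5 of Step~2 then gives $(x,y)\in\sigma\cup\sigma'$, and the claim follows from $\sigma\subseteq R_\sigma$. By item~4, each $x$ has at most $m$ such states $y$, so the window holds in~$\mM_1$. Windows over $\ovl{\sigma}^{\,-}$ are treated symmetrically.

Now fix any reading of the automaton states as sets. We show that if a transition formula of $\mA_2$ holds at $x$ in $\mM_2$, then the formula of $\mA_1$ from which it arose holds at $x$ in~$\mM_1$.
\begin{itemize}
\item For diamonds, this follows from $\sigma\subseteq R_\sigma$ and $R_\sigma\cap\sigma'=\emptyset$.
\item For boxes, note that $s;s^-$ is universal. So~(\ref{eq:box}) says that all $F_\sigma$-successors, and all but $n$ $\sigma$-successors, belong to~$q'$. Hence all but $n$ $R_\sigma$-successors do. The case of $\sigma^-$ is symmetric.
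\item If $\sigma$ occurs in a loop, it is not counted. Item~4 then gives $F_\sigma\cap\sigma'=\emptyset$, so $R_\sigma=\sigma\cup F_\sigma$. This is the relation defined by the program substituted for $\sigma$, so both $\Loop$ and $\lnot\Loop$ keep their meaning.
\end{itemize}
Therefore $\lambda$, restricted to the states of $\mA_1$, is a measure on~$\mM_1$.\qed
\end{proof}

\begin{lemma}\label{lem:c1}
Every model of $\mA_1$ in which all windows hold everywhere is a model of~$\mA$.
\end{lemma}

\begin{proof}
In the game for $\mA$, Eve follows a winning strategy for $\mA_1$ until the play reaches a position $(x,q)$ such that $\delta(q)=[m,\rho]q'$ was treated in Step~1. Since her strategy is winning, $x\in u$. By the window, she may pick $\{(y,q')\mid y\in w\}$. Because of the requirement $\lnot w\lor q'$, all these positions are winning for her in the game for~$\mA_1$. She restarts with a winning strategy from the one that Adam selects.

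She wins every play with finitely many restarts. In a play with infinitely many restarts, some state $q$ treated in Step~1 recurs. A late enough segment between two visits to $q$ can be chosen to contain exactly the recurring states. It is a closed walk through $q$, so its greatest priority is even by (S3$'$). Eve wins again.\qed
\end{proof}

\begin{corollary}[Completeness]\label{cor:complete}
If $\mB$ has a certificate, then $\mA$ has a model.
\end{corollary}

\begin{proof}
In the represented model, let Eve always pick the targets of the moves given by the annotation. This is legal by (A1)--(A3) and winning by (A4). So $\mB$, and hence $\mA_2$, has a model. Apply Lemmas~\ref{lem:c2} and~\ref{lem:c1}.\qed
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We now complete the proof of Theorem~\ref{thm:class}. Item~2 is Tobies' theorem~\cite{Tobies00} that modal logic with nominals, converse and unary counting is \NEXPTIME-hard. In the remaining cases we construct formulas $\varphi$ without nominals. Such a formula is satisfiable iff the ABox $\{a\!:\!\varphi\}$ is.

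Well-foundedness is a known source of undecidability, both in two-variable logic~\cite{GOR99} and together with nominals, converse and counting~\cite{BP04}. The next proof shows that complement of atomic programs is enough.

\begin{lemma}
PDL with complement and repeat is undecidable.
\end{lemma}

\begin{proof}
Let $S$ be a finite set. A \emph{ranking} of a Kripke model is a map $r$ from $\Delta\times S$ to the ordinals. A \emph{constraint} consists of a program $\alpha$, elements $i,j\in S$ and a sign ${\rhd}\in\{\geq,>\}$. It demands that $r(x,i)\rhd r(y,j)$ for all $(x,y)\in\alpha$.

\smallskip\noindent\emph{Expressing constraints.}
View a finite set $C$ of constraints as a graph on $S$, with an edge labelled $\alpha$ from $i$ to $j$ for each constraint. For a strict constraint $e=(\alpha,i,j,>)$, let $\gamma_e$ be $\alpha$ followed by a regular expression for the paths from $j$ to~$i$, with $\bot?$ for the empty language. Let $\Phi_C=\bigwedge_e[U]\lnot\Rep(\gamma_e)$.

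On a Kripke model, $C$ induces a graph on $\Delta\times S$. The formula $\Phi_C$ holds iff no path in this graph has infinitely many strict edges, since such a path would use one strict constraint infinitely often. A ranking that satisfies $C$ excludes such a path. Conversely, if there is none, then reachability by a path with at least one strict edge has no infinite chain, and its rank function satisfies~$C$. So $\Phi_C$ holds iff some ranking satisfies~$C$.

\smallskip\noindent\emph{Disjunctions.}
Impose one inequality on a fresh program $\sigma$ and another on $\ovl{\sigma}$. Then every pair $(x,y)$ satisfies one of the two. Conversely, if every pair satisfies one of them, $\sigma$ can be interpreted so that both constraints hold. We may thus impose a disjunction of two inequalities on all pairs.

\smallskip\noindent\emph{Reversed comparisons.}
So far, $x$ always stands on the larger side. Let $J=\{1,2,1',2'\}$ and $S=J\times\{+,-\}$. Write $v(x,i)=r(x,(i,+))$ and $\bar v(x,i)=r(x,(i,-))$. For all $i,j\in J$, impose on all pairs
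\[
v(x,i)>v(y,j)\ \lor\ \bar v(x,i)\geq\bar v(y,j),\qquad
v(x,i)\geq v(y,j)\ \lor\ \bar v(x,i)>\bar v(y,j).
\]
Applied to $(x,y)$ and $(y,x)$, these say that $v(x,i)\leq v(y,j)$ iff $\bar v(x,i)\geq\bar v(y,j)$, and likewise for the strict inequalities. So constraints and disjunctions may also use $v(x,i)\leq v(y,j)$ and $v(x,i)<v(y,j)$. An equality can be imposed on a program by two constraints.

\smallskip\noindent\emph{The reduction.}
Take a two-counter machine. It is a finite control graph in which each edge $t$ increments, decrements or zero-tests a counter $c\in\{1,2\}$. Whether it can reach its final location from its initial one, starting with zero counters, is undecidable~\cite{Minsky67}. We may assume that it first tests both counters for zero. Take an atomic program $\tau_t$ for each edge, and a regular expression $\beta$ over these programs for the control paths from the initial to the final location. Add the following to $C$, for all $c\in\{1,2\}$ and $j\in J$:
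\begin{itemize}
\item on $\top?$: $v(x,c)<v(y,c')$;
\item on all pairs: $v(x,c)\geq v(y,j)\ \lor\ v(x,c')\leq v(y,j)$;
\item on $\tau_t$: $v(x,c')=v(y,c)$ if $t$ increments $c$, $v(x,c)=v(y,c')$ if $t$ decrements $c$, and $v(x,c)=v(y,c)$ otherwise;
\item on $(\Dm{\tau_t}\top)?;U$, if $t$ tests $c$ for zero: $v(x,c)\leq v(y,j)$.
\end{itemize}
Suppose that $\Phi_C\land\Dm{\beta}\top$ is satisfiable, and take a ranking. Replace each value of $v$ by its position in the well-ordered set of all values of~$v$. The first two items give $v(x,c')=v(x,c)+1$, and the last gives $v(x,c)=0$ at zero tests. So a path for $\beta$ is a computation that reaches the final location.

Conversely, given such a computation, take its time points as states and its steps as the $\tau_t$-edges. Let $v(x,c)$ be the value of counter $c$, let $v(x,c')=v(x,c)+1$, and let $\bar v=M-v$ for a large integer~$M$. With the fresh programs interpreted as explained above, all constraints hold.\qed
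\end{proof}

Since repeat is definable by a fixpoint, the modal $\mu$-calculus with complement is undecidable as well. The remaining reductions are variants of known ones. The first uses inclusion axioms for grammars as in~\cite{BGM98}; compare the undecidability of PDL with intersection and complement~\cite{GLL09}. The second is in the line of~\cite{Harel85,GP88}, and the third uses a cardinality bound as in~\cite{Tobies00}.

\begin{lemma}
PDL with loop and complement is undecidable, and so is PDL with counting and loop. PDL with complement and binary counting is \NEXPTIME-hard.
\end{lemma}

\begin{proof}
\emph{Loop and complement.} We reduce from universality of context-free grammars. Treat the symbols of a grammar as atomic programs, and take a fresh program $X'$ for each nonterminal~$X$. Require everywhere $\lnot\Loop(\ovl{X};X')$ for each $X$, and $\lnot\Loop(\alpha;\ovl{X'})$ for each production $X\to\alpha$. Here $\alpha$ is read as a composition, or as $\top?$ if it is empty. Then $(x,y)\in\alpha$ implies $(y,x)\in X'$, which implies $(x,y)\in X$.

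Add the conjunct $\Dm{T^*}p\land[X_0]\lnot p$, where $T$ is the union of the terminals and $X_0$ is the start symbol. If the grammar generates all words, then $T^*\subseteq X_0$ and the formula is unsatisfiable. Otherwise, take the path that spells a word which is not generated, with $p$ true only at its end. Interpret $X$ by the factors derivable from $X$, and $X'$ by the converse of~$X$. This satisfies the formula at the start of the path.

\smallskip\noindent\emph{Counting and loop.} Take atomic programs $h,h',v,v'$. At all states reachable by them, require at most one successor for each of the four, together with
\[ \Loop(h;h'),\quad\Loop(h';h),\quad\Loop(v;v'),\quad\Loop(v';v),\quad\Loop(h;v;h';v'). \]
On the reachable states, $h$ and $v$ are then commuting bijections. Require also that each of these states carries exactly one tile of a given set, and that tiles match along $h$ and~$v$. The formula is satisfiable iff the set tiles $\mathbb{Z}^2$, which is undecidable~\cite{BGG97}.

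\smallskip\noindent\emph{Complement and binary counting.} The formula $[\sigma]\bot\land[2^{2l},\ovl{\sigma}]\bot$ allows at most $2^{2l}$ states. Let $2l$ propositions encode a point of the $2^l\times2^l$ torus. Require that every state has an $h$-successor and a $v$-successor, and that all such successors encode the right and the upper neighbour, respectively. Then every point is encoded by some state, and hence by exactly one. Formulas of polynomial size now express that the torus is tiled with a given initial segment of its first row. This problem is \NEXPTIME-hard~\cite{BGG97}.\qed
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have extended the \EXPTIME bound for HPDL ABoxes to separated ABoxes with converse, counting, loop, complement and repeat, and to separated parity automata. With unary numbers, and unless $\EXPTIME=\NEXPTIME$, Theorem~\ref{thm:class} tells exactly which of the 32 logics HPDL$(F)$ are in \EXPTIME. Where converse and counting are the only neighbours in $F$, we claim hardness but no upper bound.

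Our procedure is not goal-directed, and we have not tried to optimize the polynomial in its exponent. The elimination of complement does not depend on the later steps, so it could also be placed in front of a tableau procedure for the complement-free language. Extending the calculus of~\cite{Nguyen17} to that language would be a natural next step. All our results concern arbitrary Kripke models, and we have not considered finite satisfiability.

\end{document}
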